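# Limits of Pre-training in Modular Learning of Deep Causal Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023) showed that a deep causal generative model can be trained in modules, provided that no c-component is divided. We ask how much further it can be divided when modules are trained in causal order and each is frozen before data on later variables are seen. We give a graphical condition on such training schedules, for confounders with any number of children.

If the condition fails, every learner has worst-case total variation error arbitrarily close to 1, even with exact distributions and unlimited capacity. One variable with a large number $M$ of values suffices for this. Avoiding the failure takes $\Theta(M)$ bits about the later data, the same order as describing the whole distribution.

If the condition holds and every module except the last is connected by confounders, one network per module can be trained exactly with no such information. For single-variable modules this gives an exact criterion for the original architecture. In semi-Markovian graphs, we find a valid single-variable order in polynomial time when one exists, and show that minimizing the largest module is NP-hard.

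## 1. Introduction

A deep causal generative model (DCM) has one generator per variable, wired according to a causal graph (Kocaoglu et al., 2018; Xia et al., 2021). Once it fits the observational distribution, it answers every identifiable causal query. Rahman & Kocaoglu (2023; 2024) train such models in modules, which lets large pre-trained generators be reused. Their modules are unions of c-components, because a generator trained alone has no incentive to use its confounding noise correctly. This explains why naive training can fail. It leaves open whether a better method could divide a c-component.

Consider their medical example, the front-door graph $S\to I\to D$, $S\leftrightarrow D$, with symptoms $S$, an X-ray image $I$ and a diagnosis $D$. Its c-component $\{S,D\}$ can be divided. Take three separately trained samplers $g_S,g_I,g_D$ for $P(s)$, $P(i\mid s)$ and $P(d\mid s,i)$, and set

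$$S=g_S(U),\qquad I=g_I(S,N_I),\qquad D=g_D\big(g_S(U),I,N_D\big).$$

This DCM fits $P$, and intervening on $S$ gives the front-door formula.

Now add an earlier scan $Z\to S$. Let $Z$ be uniform on $M$ values, and let $S=h(Z)-U$ and $D=U$, with $U$ uniform modulo $q$. The pair $(Z,S)$ is uniform for every function $h$, so a generator for $S$ trained on that pair cannot depend on $h$. The generator for $D$ must later produce $h(Z)-S$ while receiving at most $\log_2 q$ bits about $Z$. For most $h$ it can only guess.

The closest earlier result that we know is due to Gresele et al. (2022). They show that additional variables can falsify a marginal causal model, and that in their Boolean setting some marginal models can always be extended. Rahman et al. (2024) sample identifiable effects using only conditional generators. They build a sampler for each query rather than a model with the given graph, so our lower bounds do not restrict their method. We know of no earlier lower bound on dividing a c-component.

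In this paper, we show that the two examples are the two sides of a general dichotomy (Theorems 3.4 and 3.5). The lower bound also rules out repair by limited fine-tuning or by a large library of pre-trained models. We then use the dichotomy to study the finest possible schedules.

Several tools are borrowed. Moving private noise into a confounder appears in the graph transformations of Henson et al. (2014) and Evans (2016). Sums along confounded paths were used by Evans (2021). The first half of Lemma B.1 is a leftover-hash argument (Impagliazzo et al., 1989). Renou et al. (2019) applied the inequality of Finner (1992) to networks with independent sources.

## 2. Background

**Definition 2.1 (Causal graph).** A causal graph $G$ is a directed acyclic graph on observed variables $V$, together with a set of latent confounders, each having at least two children in $V$. It is *semi-Markovian* if every confounder has exactly two children.

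Two variables are *confounded* if they share a confounder. A set is *connected* if any two of its members are joined by a path of confounded pairs inside the set. The maximal connected sets are the *c-components*. We write $pa(B)$ for the parents of members of $B$ that lie outside $B$. A set $A$ is *ancestral* if $pa(A)=\emptyset$.

**Definition 2.2 (Causal model).** A causal model for $G$ makes each variable a measurable function of its parents, its confounders and a private noise. All confounders and private noises are independent. We write $\mathcal M(G)$ for the set of resulting distributions of $V$.

We take every noise to be uniform on $[0,1]$. This loses nothing, since one such variable can be split into independent copies and transformed into any Gaussian vector. We identify a DCM with a causal model for $G$, placing no limit on the capacity of its generators. Total variation distance is written $\mathrm{TV}$.

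## 3. Training with Frozen Generators

A learner that sees all of $P(V)$ at the start could fit everything jointly and release the generators one at a time. What distinguishes a pre-trained generator is that it was built without the downstream data.

**Definition 3.1 (Schedule).** A *schedule* is an ordered partition $(B_1,\dots,B_m)$ of $V$ into *modules* such that every $A_t=B_1\cup\dots\cup B_t$ is ancestral. A confounder *feeds* a module if it has a child there. A *generator* $f_t$ outputs $B_t$ as a measurable function of $pa(B_t)$, the confounders feeding $B_t$, and a private noise. We write $Q$ for the distribution produced by $f_1,\dots,f_m$.

A DCM is the special case in which each $f_t$ is internally wired according to $G$. For single-variable modules the two notions coincide.

**Definition 3.2 (Learner).** A *learner* knows $G$, the schedule and the alphabets. It chooses $f_t$ as an arbitrary function of the exact marginal $P(A_t)$. A learner with $b$ *bits of advice* may also use, at every stage, one $b$-bit string that depends arbitrarily on all of $P(V)$.

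Advice covers choosing among $2^b$ pre-trained models after all the data have arrived. It also covers rewriting a designated $b$ bits of the frozen weights.

### 3.1. The Sharing Condition

In the front-door graph, $D$ depends on $S$ given $I$, although $S$ is not an input of its generator. The shared noise lets that generator recompute $S$. We now generalize this.

Let $C_t$ be the set of variables joined to $B_t$ by paths of confounded pairs inside $A_t$, including $B_t$ itself. The *blanket* of module $t$ is

$$mb(t)=\big(C_t\cup pa(C_t)\big)\setminus B_t\ \subseteq A_{t-1}.$$

Module $t$ is a *reader* of a variable $x$ if $x\in mb(t)\setminus pa(B_t)$.

**Definition 3.3 (Sharing condition).** A schedule satisfies the *sharing condition at $x$* if either $x$ has no reader, or a single confounder feeds the module of $x$ and all readers of $x$. It satisfies the *sharing condition* if this holds at every $x$.

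### 3.2. Exact Training and Its Limit

Fix any order inside each module. For $v\in B_t$, let the *context* $c(v)$ consist of $mb(t)$ and the earlier members of $B_t$.

**Theorem 3.4 (Exact training).** *Suppose that a schedule satisfies the sharing condition and that $B_1,\dots,B_{m-1}$ are connected. Let the variables take values in standard Borel spaces. Then arbitrary conditional samplers $g_v(\cdot\mid c(v))$ can be assembled into generators, with $f_t$ using only samplers of variables in $A_t$, so that for every $P\in\mathcal M(G)$,*

$$\mathrm{TV}(P,Q)\le\sum_{v\in V}\mathbb E_P\,\mathrm{TV}\big(P(v\mid c(v)),\,g_v(\cdot\mid c(v))\big).$$

*In particular, a learner without advice achieves $Q=P$.*

For single-variable modules the result is a DCM for $G$. When $Q=P$, it therefore answers every query identifiable from $P(V)$ (Rahman & Kocaoglu, 2023, Theorem A.4).

Our main result is the converse. It holds for all schedules, whether or not their modules are connected.

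**Theorem 3.5 (Lower bound).** *Suppose that a schedule violates the sharing condition at $x$, and let $0<\varepsilon<1$. There are constants $K,c>0$, depending only on $G$, the schedule and $\varepsilon$, such that the following holds for all sufficiently large $M$. There are alphabets, of size at most $KM$ for $x$ and at most $K$ for every other variable, on which:*

1. *every learner with at most $cM$ bits of advice has $\mathrm{TV}(P,Q)\ge1-\varepsilon$ for some strictly positive $P\in\mathcal M(G)$;*
2. *some learner with $O(M)$ bits of advice has $\mathrm{TV}(P,Q)\le\varepsilon$ for every $P\in\mathcal M(G)$.*

Thus, for schedules whose modules before the last are connected, the worst-case error without advice, over all finite alphabets, is either 0 or 1. If $x$ is a $d$-bit image, a violated condition costs order $2^d$ bits about the downstream data.

Theorem 3.5 applies to DCMs as a special case. Their internal wiring gives a further obstruction.

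**Theorem 3.6 (Lower bound for DCMs).** *Let $v\in B_t$, and let $C$ be the set of variables joined to $v$ by paths of confounded pairs inside $A_{t-1}\cup\{v\}$. Suppose that some $x\in A_{t-1}\cap(C\cup pa(C))$ is neither a parent of $v$ nor confounded with $v$. Then the conclusions of Theorem 3.5 hold for learners that output a DCM for $G$.*

We prove Theorem 3.4 in Appendix A, and Theorems 3.5 and 3.6 in Appendix B.

## 4. The Finest Schedules

We first give a class of graphs in which the rule of keeping each c-component together cannot be improved.

**Corollary 4.1.** *Suppose that each variable of a c-component $C$ has a parent outside $C$ with no other child in $C$. Then, for DCMs, the conclusions of Theorem 3.5 hold for every schedule that divides $C$.*

In other graphs the order matters. Take $x\leftrightarrow y$, $x\leftrightarrow z$ and $y\to z$. The single-variable order $(y,x,z)$ satisfies the sharing condition. The order $(x,y,z)$ violates it, because $x$ has two readers. The construction for the first order produces every distribution on three variables. Hence freezing can fail even when the graph places no constraint on the data.

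For a semi-Markovian graph, a good order can be found from the end. Let $A$ be ancestral and let $v\in A$ have no child in $A$. Write $R_A(v)$ for the variables that $v$ would read as the last single-variable module of $A$.

**Algorithm 1.** Start with $A=V$ and no marked variables. While $A\ne\emptyset$:

1. Choose $v\in A$ with no child in $A$ such that every member of $R_A(v)$ is unmarked and confounded with $v$. If there is none, report failure.
2. Mark the members of $R_A(v)$, place $v$ last among $A$, and remove it from $A$.

**Proposition 4.2.** *For semi-Markovian $G$, Algorithm 1 runs in polynomial time. Whatever choices it makes, it returns a single-variable schedule satisfying the sharing condition if one exists.*

When none exists, large modules may be unavoidable. Define

$$\phi(G)=\min_{\emptyset\ne S\subseteq V}\ \max\big\{|S|,\ \text{size of the largest c-component of }G-S\big\}.$$

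This parameter is known as the fracture number (Dvořák et al., 2021).

**Proposition 4.3.** *Let $G$ be semi-Markovian, with one c-component and no directed edges. Some schedule with modules of size at most $\phi(G)$ can be trained exactly, with one generator per module. Every schedule whose modules are all smaller violates the sharing condition. Computing $\phi(G)$ is NP-hard.*

For example, a confounded path on $n$ variables needs a module of size at least $\sqrt{n+1}-1$, although each variable has at most two confounders. The results of this section are proved in Appendix C.

## 5. Conclusion

A c-component can sometimes be divided among pre-trained generators, as in the front-door graph. This requires that each variable's noise can be placed in one confounder reaching all of its readers. Otherwise, in the worst case, frozen generators need as many bits about the downstream data, up to a constant factor, as it takes to describe the whole distribution.

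## 6. Limitations and Future Work

For modules with several variables, Theorem 3.4 uses one unrestricted generator per module, so it does not support interventions inside a module. We do not have a complete criterion when such modules must keep the wiring of $G$, or when early modules are disconnected. The lower bounds hold in both cases.

The lower bounds are worst-case statements about the joint distribution. A particular causal effect may still be fitted correctly, and structured data may be easier. Our schedules also follow causal order. The $\mathcal H$-graph algorithm need not do so, but it never freezes part of a c-component, which is the step studied here.

## A. Exact Training

The following is a block form of the ordered local Markov property (Richardson, 2003).

**Lemma A.1.** *Under any $P\in\mathcal M(G)$, $B_t$ is independent of $A_{t-1}\setminus mb(t)$ given $mb(t)$.*

*Proof.* Moralize the directed graph on $A_t$ and the confounders. Let $S$ consist of $B_t$ and all confounders with a child in $C_t$. Within $A_t$, the children of $B_t$ lie in $B_t$, and the children of these confounders lie in $C_t$. Every parent of a member of $C_t$ lies in $S\cup mb(t)$. Hence all neighbours of $S$ in the moral graph lie in $S\cup mb(t)$, and the global Markov property gives the claim. □

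*Proof of Theorem 3.4.* Write each sampler as $v=g_v(c(v),N_v)$, with independent uniform noises $N_v$. If $v$ has a reader, store $N_v$ as a coordinate of the confounder supplied by the sharing condition. Otherwise, store it in the private noise of the module of $v$.

We claim that $f_t$ can compute all of $mb(t)\cup B_t$, in order. There are three cases.

- A member of $pa(B_t)$ is an input.
- For $v\in B_t$, the noise $N_v$ is an input, and $c(v)$ consists of earlier members of $mb(t)\cup B_t$.
- Let $x\in mb(t)\setminus pa(B_t)$, with $x\in B_s$ and $s<t$. Module $t$ reads $x$, so $N_x$ lies in a confounder feeding both $B_s$ and $B_t$. Since $B_s$ is connected, $B_s\subseteq C_t$, and hence $C_s\subseteq C_t$. Therefore $c(x)\subseteq mb(s)\cup B_s\subseteq mb(t)$. Its members precede $x$ and are already known, so $f_t$ can evaluate $g_x(c(x),N_x)$.

Thus $Q$ is the law obtained by running the samplers in order. By Lemma A.1, $P$ is obtained in the same way from the conditionals $P(v\mid c(v))$.

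Consider the hybrid laws that use the true conditionals for the first $i$ variables and the samplers for the rest. Two consecutive hybrids differ at one variable $v$, whose context has its true distribution in both. Their distance is at most the summand for $v$, and the triangle inequality gives the bound.

Finally, $P(v\mid c(v))$ is determined by $P(A_t)$ for $v\in B_t$, and it has a measurable sampler on standard Borel spaces. □

## B. Lower Bounds

The proof has two parts. To predict a random function of $x$, a reader must narrow $x$ down to a short list. Modules with no common noise can rarely agree on a member of their lists, except on a small fixed set.

### B.1. Two Lemmas

**Lemma B.1.** *Let $(X,W)$ be jointly distributed, with $X\in[M]$. Let $0<\delta<1$ and $q\ge1/\delta$. Define*

$$L(W)=\{a:\Pr(X=a\mid W)>\delta^2\},\qquad T=\{a:\Pr(X=a)>1/(\delta M)\}.$$

*For $h:[M]\to\mathbb Z_q$, let*

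$$F(h)=\sup_g\ \Pr\big(g(W)=h(X),\ X\notin L(W)\cup T\big).$$

*If $h$ is chosen uniformly, then $F(h)>3\delta$ with probability at most $e^{-2\delta^3M}$.*

*Proof.* Put

$$p_a(W)=\Pr(X=a\mid W)\,\mathbf 1[a\notin L(W)\cup T],\qquad S_y=\sum_a p_a(W)\,\mathbf 1[h(a)=y].$$

Then $F(h)=\mathbb E_W\max_yS_y$. For fixed $W$, we have $\mathbb E_hS_y\le1/q$ and $\sum_y\mathrm{Var}_hS_y\le\sum_ap_a^2\le\delta^2$. Hence

$$\mathbb E_h\max_yS_y\le\frac1q+\mathbb E_h\Big(\sum_y(S_y-\mathbb E_hS_y)^2\Big)^{1/2}\le2\delta.$$

Changing the single value $h(a)$ changes $F$ by at most $d_a=\mathbb E_W\,p_a(W)$. We have $d_a\le1/(\delta M)$ and $\sum_ad_a\le1$, so $\sum_ad_a^2\le1/(\delta M)$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr_h(F>\mathbb E_hF+\delta)\le\exp\Big(-2\delta^2\Big/\sum_ad_a^2\Big)\le e^{-2\delta^3M}.\qquad\square$$

We use Finner's inequality in the following form. Let $F_0,\dots,F_r\ge0$ be functions of finitely many independent noises, with each noise used by at most $r$ of the functions. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^r)^{1/r}$.

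**Lemma B.2.** *Let $r\ge1$, and let $\Lambda_0,\dots,\Lambda_r$ be random subsets of $[M]$ of size at most $\lambda$. Suppose they are functions of finitely many independent noises, with no noise used by all of them. For every $\delta>0$ there is a fixed set $T'$ with $|T'|\le\delta M$ and*

$$\Pr\Big(\bigcap_i\Lambda_i\not\subseteq T'\Big)\le\big((r+1)\lambda/\delta\big)^{1+1/r}M^{-1/r}.$$

*Proof.* Let $\pi_i(a)=\Pr(a\in\Lambda_i)$ and $\theta=(r+1)\lambda/(\delta M)$. Take $T'=\{a:\sum_i\pi_i(a)>\theta\}$. Since $\sum_{i,a}\pi_i(a)\le(r+1)\lambda$, we have $|T'|\le\delta M$. For $a\notin T'$, Finner's inequality gives

$$\Pr\Big(a\in\bigcap_i\Lambda_i\Big)\le\prod_i\pi_i(a)^{1/r}\le\theta^{1+1/r}.$$

Summing over $a\notin T'$ proves the claim. □

### B.2. The Hard Distributions

Suppose that the sharing condition fails at $x\in B_s$. Let $t_1<\dots<t_r$ be the readers of $x$. No confounder feeds all of $B_s,B_{t_1},\dots,B_{t_r}$. Set $\delta=\varepsilon/(4r+3)$ and $q=\lceil1/\delta\rceil$.

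Each variable will be a tuple of coordinates. Give $x$ a coordinate $X$, drawn uniformly from $[M]$ using its private noise.

Fix $j$. Since $x\in mb(t_j)$, there is a path $v_0,\dots,v_\ell$ of confounded pairs in $A_{t_j}$ with $v_0\in B_{t_j}$, such that $v_\ell$ is $x$ or a child of $x$. Choose a shortest one. Then $v_1,\dots,v_\ell\in A_{t_j-1}$. Also $\ell\ge1$, because $x\notin B_{t_j}\cup pa(B_{t_j})$.

For each $i$, place a fresh uniform $u_i\in\mathbb Z_q$ in a confounder shared by $v_{i-1}$ and $v_i$. Given $h_j:[M]\to\mathbb Z_q$, give the variables $v_0,\dots,v_\ell$ one new coordinate each:

$$u_1,\quad u_2-u_1,\quad\dots,\quad u_\ell-u_{\ell-1},\quad h_j(X)-u_\ell.$$

With probability $\delta$, using private noise, replace the coordinate of $v_0$ by a fresh uniform value. Let $\Sigma_j$ be the sum of these $\ell+1$ coordinates.

Do this independently for each $j$. Variables that receive no coordinate are constant. Let $Y$ collect all coordinates other than $X$. It has at most $K=q^{r|V|}$ values. The resulting distribution $P_h$, where $h=(h_1,\dots,h_r)$, belongs to $\mathcal M(G)$ and has three properties.

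- **(a)** $P_h(\Sigma_j=h_j(X))\ge1-\delta$ for every $j$.
- **(b)** The marginal $P_h(A_t)$ does not depend on $h_j$ when $t<t_j$.
- **(c)** $P_h$ is strictly positive.

Property (a) holds because the sum telescopes. For (b), given $X$, the coordinates of $v_1,\dots,v_\ell$ are a bijective function of $(u_1,\dots,u_\ell)$. They are therefore uniform and independent of $X$ and of the coordinates from other paths. Only the coordinate of $v_0$ reveals $h_j$, and $v_0\notin A_t$. The random replacement of that coordinate gives (c).

### B.3. Proof of Theorem 3.5

Let $c=\delta^3$, and fix a learner with $b\le cM$ bits of advice. Let $\xi_t$ be the noises entering $f_t$. In the learned model, define

$$W_j=\big(\xi_{t_j},\ \text{the coordinates of }Y\text{ in }A_{t_j-1}\big).$$

Since $x\notin pa(B_{t_j})$, the output of $f_{t_j}$ is a function of $W_j$. Hence so is $\Sigma_j$.

**Step 1: choosing $h$.** Draw $h_1,\dots,h_r$ independently and uniformly. Fix $j$, an advice string, and all $h_i$ with $i\ne j$. By (b), the generators $f_1,\dots,f_{t_j-1}$ are now fixed, regardless of $h_j$. They determine the joint law of $(X,W_j)$.

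Apply Lemma B.1 to this law, obtaining a list $L_j(W_j)$, a set $T$ and a function $F_j$. The set $T$ is the same for all $j$, since it depends only on $Q(X)$. By a union bound, the probability that $F_j(h_j)>3\delta$ for some $j$ and some advice string is at most

$$r\,2^b e^{-2\delta^3M}\le re^{-cM}<1$$

for large $M$. Fix $h$ outside this event, and let $Q$ be the learner's output on $P_h$ with its actual advice. The supremum defining $F_j$ covers every choice of $f_{t_j}$, so

$$Q\big(\Sigma_j=h_j(X),\ X\notin L_j(W_j)\cup T\big)\le3\delta\qquad\text{for every }j.\tag{1}$$

Here and below, $Q$ also denotes the joint law of the learned model's noises and outputs.

**Step 2: intersecting the lists.** Let $\Lambda_0$ be the set of values of $X$ that $f_s$ can output on noise $\xi_s$ as its observed inputs vary. These inputs are coordinates of $Y$, so $|\Lambda_0|\le K$. Always $X\in\Lambda_0$.

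For $j\ge1$, let $\Lambda_j$ be the union of $L_j(\xi_{t_j},y)$ over all values $y$ of the second part of $W_j$. Then $L_j(W_j)\subseteq\Lambda_j$ and $|\Lambda_j|\le K/\delta^2$.

The set $\Lambda_0$ depends only on $\xi_s$, and $\Lambda_j$ only on $\xi_{t_j}$. No noise enters all these modules. Lemma B.2 therefore gives a set $T'$ with $|T'|\le\delta M$ such that

$$Q\big(X\in L_j(W_j)\text{ for all }j,\ X\notin T'\big)\le\delta.\tag{2}$$

This holds once $M$ exceeds a threshold depending only on $r$, $K$ and $\delta$.

**Step 3: separating $P_h$ from $Q$.** Consider the event

$$E=\{\Sigma_j=h_j(X)\text{ for all }j,\ X\notin T\cup T'\},$$

which involves only observed variables. Both $T$ and $T'$ have size at most $\delta M$, so (a) gives $P_h(E)\ge1-(r+2)\delta$. By (1) and (2), $Q(E)\le(3r+1)\delta$. Hence

$$\mathrm{TV}(P_h,Q)\ge1-(4r+3)\delta=1-\varepsilon.$$

This proves part 1. Randomization does not help the learner, since for each random seed the argument applies to all but an $re^{-cM}$ fraction of the choices of $h$.

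For part 2, the joint alphabet has at most $KM$ values. Choose a maximal subset of $\mathcal M(G)$ on these alphabets whose pairwise TV distances exceed $\varepsilon$. A volume comparison in $\ell_1$ shows that it has at most $(1+1/\varepsilon)^{KM}$ members. Fix a causal model for each member. The advice names a member within $\varepsilon$ of $P$, using $O(M)$ bits, and the learner outputs the mechanisms of its model. □

### B.4. Proof of Theorem 3.6

Use the construction of Appendix B.2 with $r=1$, $t_1=t$ and a path inside $A_{t-1}\cup\{v\}$ that starts at $v_0=v$. The path has $\ell\ge1$ because $x$ is neither $v$ nor a parent of $v$. All other variables of $B_t$ are constant.

In Appendix B.3, replace $\xi_s$ and $\xi_{t_1}$ by the noises entering the individual mechanisms of $x$ and $v$. These two sets of noises are disjoint. In a DCM, $X$ is a function of the first set and of coordinates of $Y$. The variable $v$ is a function of $W_1$, because its nonconstant parents lie in $A_{t-1}\setminus\{x\}$. The law of $(X,W_1)$ is again fixed before $h_1$ is revealed.

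These are the only facts about the architecture used in Steps 1–3, so part 1 follows. The learner in part 2 already outputs a DCM. □

## C. The Finest Schedules

*Proof of Corollary 4.1.* If $C$ is divided, it contains a confounded pair $a\in B_s$, $v\in B_t$ with $s<t$. Let $x$ be the parent of $a$ given by the hypothesis. Then $x\in A_s$, since $A_s$ is ancestral. It is not a parent of $v$. It is not confounded with $v$, because $x\notin C$. Theorem 3.6 applies. □

*Proof of Proposition 4.2.* For single-variable modules in a semi-Markovian graph, the sharing condition says that every variable has at most one reader and is confounded with that reader. Any order returned by the algorithm has this property. Each step requires only graph searches.

Call a topological order of the remaining set $A$ *valid* if it has this property and no marked variable has a reader in $A$. Suppose that a valid order $\sigma$ exists and that the algorithm chooses $v$. Move $v$ to the end, obtaining a topological order $\sigma'$. We show that $\sigma'$ is valid.

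The blankets of the other variables can only shrink. The variables read by $v$ are unmarked and confounded with $v$. It remains to exclude that some $x\in R_A(v)$ has another reader $u\ne v$ in $\sigma'$. Such a $u$ also reads $x$ in $\sigma$, so $u$ follows $x$ and is confounded with it. There are two cases.

- If $x$ precedes $v$ in $\sigma$, then $v$ reads $x$ in $\sigma$ too. So $x$ has two readers in $\sigma$.
- If $v$ precedes $x$ in $\sigma$, the path $v\leftrightarrow x\leftrightarrow u$ puts $v$ in the blankets of both $x$ and $u$. Since $v$ has no child in $A$, it has two readers in $\sigma$.

Both cases contradict the validity of $\sigma$. Thus a valid order still exists after marking $R_A(v)$ and removing $v$. The last variable of any valid order is an admissible choice, so the algorithm never fails. □

*Proof of Proposition 4.3.* Since $G$ is connected and has no directed edges, the last module reads every variable outside it. Suppose that $x\in B_s$ is confounded with a member of $B_t$, where $s<t<m$. Then module $t$ also reads $x$. A confounder with two children cannot feed three modules, so the sharing condition fails. Hence, under the sharing condition, each c-component of $G-B_m$ lies within one module. Some module therefore has size at least $\phi(G)$.

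Conversely, take a set $S$ attaining $\phi(G)$. Schedule the c-components of $G-S$ first and $S$ last. Only the last module is a reader, and it shares a confounder with each earlier module. Theorem 3.4 applies.

For hardness, take a Vertex Cover instance consisting of a connected graph with at least one edge and an integer $k\ge1$. Attach $k-1$ new leaves to every vertex, and regard all edges as confounders.

A vertex cover of size at most $k$ leaves components of size at most $k$, so $\phi\le k$. Conversely, let $S$ witness $\phi\le k$, and replace each new leaf in $S$ by its neighbour. If the resulting set missed both ends of an original edge, those two vertices and all their leaves would form a connected set of size $2k$ in $G-S$. This is impossible, so the resulting set is a vertex cover of size at most $k$. □

For a path on $n$ variables, deleting at most $k$ vertices leaves at most $k+1$ components. Thus $\phi\le k$ implies $n\le k+k(k+1)$, which gives the bound stated after Proposition 4.3.
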